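# Simulating Two-Layer Threshold Circuits on Boolean Inputs by One Winner-Take-All Gate with $(\log m)^{(1/2+o(1))n}$ Weighted Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Two layers of threshold gates can be traded for one $k$-winner-take-all gate applied to positive weighted sums [Maass, 2000a]. If the weights are unrestricted, that construction may spend $n^{(1/2+o(1))n}$ weighted sums on a circuit with $n$ hidden gates. We ask how many are really needed:

- On $m$ *boolean* inputs, $(\log m)^{(1/2+o(1))n}$ positive weighted sums always suffice, as $m\to\infty$. For $m$ polynomial in $n$ this lowers the size from $2^{\Theta(n\log n)}$ to $2^{O(n\log\log n)}$.

- The constant $1/2$ is optimal. For fixed $\varepsilon>0$, $m\ge n^{1+\varepsilon}$ boolean inputs and $n\to\infty$, the worst-case number of sums is $\min\{n,\log m\}^{(1/2+o(1))n}$.

- For a fixed number $m\ge2$ of *analog* inputs, $2^{O(n)}n^{(1-1/m)n/2}$ sums suffice outside a set of measure 0. For $m\ge n$ analog inputs, $n^{(1/2-o(1))n}$ sums can be necessary.

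# 1 Introduction

Theorem 1 of [Maass, 2000a] (see also [Maass, 2000b]) shows that one competitive stage can do the work of any two-layer threshold circuit. The simulation has polynomial size if the circuit has polynomial size and polynomially bounded integer weights. In general it copies each hidden gate as often as its integer output weight requires.

For $n$ hidden gates this gives size $n^{(1/2+o(1))n}$, by the weight bound of [Muroga et al., 1961]. Copying cannot do better, because that bound is tight ([Håstad, 1994], [Alon and Vu, 1997]). A bound in terms of the number $m$ of input bits alone, $O(2^m/m^2)$, follows from the hyperplane covers of [Johnston, 2026]. It is weaker once $m\ge n\log n$.

Some exponential cost is unavoidable [Goldmann et al., 1992], and the discrepancy bounds that follow from [Sherstov, 2013] and [Sherstov, 2021] force size $2^{\Omega(n)}$. For $m=n^2$, say, the best bounds known to us were therefore $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We show that neither is tight. The answer in this case is $2^{(1/2+o(1))n\log\log n}$.

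Section 2 gives the new simulation for digital inputs, in which one weighted sum may combine the weights of many hidden gates. Section 3 treats analog inputs. Section 4 proves lower bounds that hold for every choice of weighted sums.

Throughout, $\log$ has base 2 and $[\,\cdot\,]$ is the truth value of a condition. The letter $c$ and the $O$-notation stand for absolute positive constants, which may change from one statement to the next.

# 2 A Smaller Simulation for Digital Inputs

The $i$th output of a $k$-winner-take-all gate with inputs $S_1,\dots,S_N$, where $1\le k\le N$, is 1 exactly if fewer than $k$ inputs exceed $S_i$. A *WTA circuit of size $N$* applies one such gate to $N$ weighted sums of the input variables and returns the last output bit. The sums have positive weights and may have constant terms.

A *threshold function* has the form $[\ell(z)\ge0]$ with $\ell$ affine. A *two-layer circuit with $n$ hidden gates* computes $C(z)=f(G_1(z),\dots,G_n(z))$, where $f,G_1,\dots,G_n$ are threshold functions with arbitrary real weights.

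**Theorem 1.** *Let $n\ge1$, $m\ge2$ and $\lambda=\min\{n,\log m\}$. Every two-layer circuit with $n$ hidden gates can be simulated on all of $\{0,1\}^m$ by a WTA circuit of size at most*
$$\big(c\,\lambda\log^4(2\lambda)\big)^{n/2}.$$

**Remarks**

1. All weights of the WTA circuit can be chosen to be natural numbers.

2. The size is $n^{o(n)}$ whenever $m\le 2^{n^{o(1)}}$.

3. By Lemma 1 below, Theorems 1 and 3 also measure the cost of replacing the weighted output gate of a two-layer circuit by an unweighted vote of new hidden gates.

We use the weight bound of [Muroga et al., 1961] in the following form.

**(M)** Every threshold function on $\{0,1\}^n$ is given by an affine form that has no zero on $\{0,1\}^n$ and has integer coefficients of total absolute value at most $(cn)^{n/2}$.

The first lemma is the observation behind the theorem of [Maass, 2000a].

**Lemma 1.** *For $M\ge1$ threshold functions $H_j$ and an integer $\kappa$, the function $[\sum_{j\le M}H_j\ge\kappa]$ has a WTA circuit of size at most $M+1$. Conversely, a WTA circuit of size $N$ computes $[\sum_{j<N}H_j\ge N-k]$ for some threshold functions $H_j$.*

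**Proof:** For the converse take $H_j=[S_N\ge S_j]$. For the first claim let $H_j=[\ell_j\ge0]$. Put $S_{M+1}=B\,(1+\sum_i z_i)$ and $S_j=S_{M+1}-\ell_j$ with a large integer $B$, and let $k=M+1-\kappa$. If $\kappa\notin\{0,\dots,M\}$, the function is constant and size 2 suffices. ∎

Call $[\ell(z)=0]$ an *equation* if $\ell$ is affine with integer coefficients. On $\{0,1\}^m$ a product of equations is an equation, since $[\ell=0][\ell'=0]=[B\ell+\ell'=0]$ for a large integer $B$. The next lemma is due to [Hansen and Podolskii, 2010].

**Lemma 2.** *For $m\ge2$, every threshold function on $\{0,1\}^m$ is a sum of at most $m^c$ equations.*

**Proof:** Write the function as $[\sum_{i=0}^m w_iz_i\ge0]$ with $z_0=1$ and integers $|w_i|<2^B$. By (M) we can take $B=O(m\log m)$. The forms $\ell_j=\sum_i\lfloor w_i/2^j\rfloor z_i$ satisfy $2\ell_{j+1}\le\ell_j\le2\ell_{j+1}+m+1$ and $\ell_B\le0$. Hence
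$$[\ell_0\ge0]=[\ell_B=0]+\sum_{j<B}[\ell_j\ge0>\ell_{j+1}].$$
The $j$th event allows at most $m^2$ values of the pair $(\ell_j,\ell_{j+1})$, and each value defines an equation. ∎

A polynomial $P$ *represents* $f:\{0,1\}^n\to\{0,1\}$ if it is positive where $f=1$ and negative where $f=0$. Its *spread* is $\max|P|/\min|P|$, taken over $\{0,1\}^n$.

**Proposition 3.** *Let $n$ be sufficiently large and $2\le K\le\sqrt{n/\ln n}$. Every threshold function on $\{0,1\}^n$ is represented by a polynomial of degree $O(nK^{-2}\log^3K)$ and spread at most $(cK)^n$.*

It matters that the logarithmic loss depends on $K$ and not on $n$. For polynomial $m$ we will take $K$ close to $\sqrt{\log n}$, so a further power of $\log n$ would change the leading term of the exponent.

**Proof of Theorem 1:** Put $K^2=4\lambda\log^3(2\lambda)$. If $n$ is bounded or $K^2>n/\ln n$, then $n=O(\lambda\log^4(2\lambda))$. In that case apply (M) to $f$, complement the hidden gates with negative weight, copy each gate according to its weight, and use Lemma 1.

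Otherwise $\lambda=\log m$, and Proposition 3 represents $f$ by a multilinear polynomial $P$ of degree $d=O(n/\log m)$. Scale it so that $\min|P|=2^n$, and round its at most $2^n$ coefficients to nearest integers. This changes no sign on the cube. Each coefficient of $P$ has absolute value at most $2^n\max|P|$, so the rounded coefficients have total absolute value $2^{O(n)}K^n$.

Now substitute $G_1,\dots,G_n$. By Lemma 2, each monomial becomes a sum of at most $m^{cd}=2^{O(n)}$ equations. Finally use
$$[\ell=0]=[\ell\ge0]+[-\ell\ge0]-1,\qquad -[\ell=0]=[\ell\ge1]+[-\ell\ge1]-1 .$$
This writes $C$ as $[\sum_{j\le M}H_j\ge\kappa]$ with $M\le2^{O(n)}K^n$, and Lemma 1 applies. ∎

It remains to prove Proposition 3.

## 2.1 Gaussian Points of a Lattice

Put $\rho(Y)=\sum_{y\in Y}e^{-\pi|y|^2}$, and let $\gamma$ be the probability measure with density $e^{-\pi|x|^2}$. The dual $\Lambda^*$ of a lattice $\Lambda$ is taken inside its span. For a primitive sublattice $\Lambda'$, the quotient $\Lambda/\Lambda'$ is the projection of $\Lambda$ orthogonal to $\Lambda'$.

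A *Gaussian point* $y$ of a lattice is drawn with probability proportional to $e^{-\pi|y|^2}$. Poisson summation gives $\rho(\Lambda+a)\le\rho(\Lambda)$ (see [Banaszczyk, 1993]). Completing the square then gives
$$\mathbf E\,e^{y\cdot a}\le e^{|a|^2/(4\pi)},\qquad \Pr[\,|y\cdot a|>s\,]\le2e^{-\pi s^2/|a|^2}.\tag{1}$$

We need a dimension-free variant of the reverse Minkowski theorem of [Regev and Stephens-Davidowitz, 2024]; see [Letwin et al., 2026] for recent related work. The proof follows Regev and Stephens-Davidowitz, with one geometric estimate replaced by a rounding argument in the style of V. Milman's isomorphic symmetrization.

**Lemma 4.** *For $0<\varepsilon\le1/2$ there is a number $A$ with $1\le A\le c\log^{3/2}(1/\varepsilon)$ such that $\rho(A\Lambda)\le e^{\varepsilon\nu}$ for every lattice $\Lambda$, of any rank $\nu$, all of whose sublattices have determinant at least 1.*

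**Proof:** We use three standard facts about origin-symmetric convex bodies $B,B'\subseteq\mathbb R^\nu$.

- **(G1)** There is an ellipsoid $\mathcal E$ such that, for all $t\ge c$, at most $e^{c\nu/t}$ translates of $t\mathcal E$ cover $B$, and at most $e^{c\nu/t}$ translates of $tB$ cover $\mathcal E$ [Pisier, 1989, Chapter 7].
- **(G2)** If $\mathcal E\subseteq B\subseteq\tau\mathcal E$ for an ellipsoid $\mathcal E$ and some $\tau\ge2$, then $\gamma\big(c\log\tau\cdot\mathrm{vol}(B)^{-1/\nu}\,TB\big)\ge3/4$ for some $T\in SL_\nu(\mathbb R)$. This is the $MM^*$-estimate of Figiel, Tomczak-Jaegermann and Pisier, combined with the inequalities of Urysohn and Markov [Pisier, 1989, Chapters 1–3].
- **(G3)** Both $\gamma(B+a)$ and $\mathrm{vol}(B'\cap(B+a))$ are largest at $a=0$ (Anderson's inequality). If $\gamma(B)\ge3/4$, then $\gamma(sB)\ge1-e^{-s^2/c}$ for $s\ge1$ (Gaussian concentration).

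We first show that, for a suitable $A$, every such body $B$ of volume 1 satisfies
$$\gamma(A\,TB)\ge e^{-\varepsilon\nu}\quad\text{for some }T\in SL_\nu(\mathbb R).\tag{2}$$

Suppose $\varepsilon\nu<2$. By John's theorem, (G2) applies with $\tau=\sqrt{2/\varepsilon}$. By (G3), a further dilation by $O(\sqrt{\log(1/\varepsilon)})$ raises the measure to at least $1-\varepsilon/2\ge e^{-\varepsilon\nu}$.

Suppose $\varepsilon\nu\ge2$. Choose $t\ge1$ with $t=O(1/\varepsilon)$ so that both covering numbers in (G1) are at most $e^{\varepsilon\nu/4}$, and put $B_1=(B\cap t\mathcal E)+t^{-1}\mathcal E$. Then $t^{-1}\mathcal E\subseteq B_1\subseteq2t\mathcal E$, and $\mathrm{vol}(B_1)\ge e^{-\varepsilon\nu/4}$ by (G3). So (G2) gives $\gamma(A_1TB_1)\ge3/4$ with $A_1=O(\log(1/\varepsilon))$. At most $e^{\varepsilon\nu/4}$ translates of $2B$ cover $B_1$. Hence (G3) gives $\gamma(2A_1TB)\ge\frac34e^{-\varepsilon\nu/4}\ge e^{-\varepsilon\nu}$. This proves (2).

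A lattice is *stable* if it has determinant 1 and all its sublattices have determinant at least 1. Let $\mathcal V(\Lambda)$ be the Voronoi cell, and let $\Phi(\Lambda)=\gamma(A\mathcal V(\Lambda))$, measured in the span of $\Lambda$. The following facts hold for every $A>0$ [Regev and Stephens-Davidowitz, 2024, Sections 2–4].

- **(R1)** $\Phi$ is continuous, and $\rho(A\Lambda)\Phi(\Lambda)\le1$.
- **(R2)** The stable lattices form a compact subset of the space of lattices of determinant 1 in $\mathbb R^\nu$. Each boundary point $\Lambda$ has a primitive sublattice $\Lambda'$ of rank strictly between $0$ and $\nu$ such that $\Lambda'$ and $\Lambda/\Lambda'$ are stable. Moreover $\Phi(\Lambda)\ge\Phi(\Lambda')\Phi(\Lambda/\Lambda')$.
- **(R3)** If $\Lambda$ is a local minimum of $\Phi$ among the lattices of determinant 1, then $\Phi(\Lambda)\ge\gamma(A\,T\mathcal V(\Lambda))$ for all $T\in SL_\nu(\mathbb R)$.
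- **(R4)** If all sublattices of $\Lambda$ have determinant at least 1, then its canonical filtration gives stable lattices $\Lambda_i$, with ranks summing to $\nu$, such that $\rho(A\Lambda)\le\prod_i\rho(A\Lambda_i)$.

We show by induction on $\nu$ that $\Phi\ge e^{-\varepsilon\nu}$ on stable lattices. Take a minimizer. If it lies on the boundary, use (R2) and the induction hypothesis. Otherwise, and in particular for $\nu=1$, use (R3) and (2). Now (R1) and (R4) give the lemma. ∎

The next lemma controls all short lattice vectors at once, however many there are.

**Lemma 5.** *Let $\varepsilon$ and $A$ be as in Lemma 4. Let $\Lambda$ be any lattice of rank $\nu$, and let $r\ge\sqrt{\varepsilon\nu}$. With probability at least $1-3e^{-r^2}$, a Gaussian point $y$ of $\Lambda^*$ satisfies $|y\cdot v|\le5A^2r^2$ for all $v\in\Lambda$ with $|v|\le r$.*

**Proof:** Choose a sublattice $\Lambda'$ that minimizes $(2A)^{\operatorname{rank}\Lambda'}\det\Lambda'$, where $\det\{0\}=1$. It is primitive. Let $V$ be its span.

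By minimality, every sublattice of $\Lambda/\Lambda'$ of rank $j$ has determinant at least $(2A)^{-j}$. Likewise, a primitive sublattice $\Gamma$ of $\Lambda'^*$ of rank $j$ has determinant $\det(\Lambda'\cap\Gamma^\perp)/\det\Lambda'\ge(2A)^j$. After rescaling, Lemma 4 gives
$$\rho\big(2A^2(\Lambda/\Lambda')\big)\le e^{r^2},\qquad\rho\big(\tfrac12\Lambda'^*\big)\le e^{r^2}.\tag{3}$$

By the first bound, the vectors of $\Lambda$ of length at most $r$ lie in at most $\exp(r^2+4\pi A^4r^2)$ classes modulo $\Lambda'$. Pick one such vector $v_0$ in each of these classes. By (1) and a union bound, all of them satisfy $|y\cdot v_0|\le3A^2r^2$, except with probability at most $2e^{-r^2}$.

The projection $y_V$ of $y$ onto $V$ lies in $\Lambda'^*$. Each fibre of this projection is a coset of $\Lambda^*\cap V^\perp$. Since shifting a lattice does not increase $\rho$, we have $\Pr[y_V=a]\le e^{-\pi|a|^2}$. The second bound in (3) now gives
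$$\Pr[\,|y_V|>r\,]\le e^{-3\pi r^2/4}\rho\big(\tfrac12\Lambda'^*\big)\le e^{-r^2}.$$
Every $v\in\Lambda$ of length at most $r$ differs from its representative $v_0$ by a vector in $V$ of length at most $2r$. Outside the two exceptional events we get $|y\cdot v|\le3A^2r^2+2r^2$. ∎

## 2.2 Smoothing the Output Gate

We add symmetric integer noise to the arguments of $f$. This preserves the sign of the average output and turns it into a mixture of slowly varying sine waves. We then replace the sine by a polynomial. The average can be extremely small, so the error must be bounded relative to it at every point.

**Proof of Proposition 3:** Append a constant coordinate, so that the inputs form the set $X=\{1\}\times\{0,1\}^n$. By (M), $f$ is given by the sign of $t=w\cdot x$, where $w\in\mathbb Z^{n+1}$ and $1\le|t|\le2^{O(n\log n)}$ on $X$. Take $A$ from Lemma 4 for $\varepsilon=K^{-2}$, and put
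$$r^2=100n/K^2\ge100\ln n,\qquad D=\lceil11A^2r^2\rceil=O(nK^{-2}\log^3K).$$

*Step 1: noise.* Draw $\xi\in\mathbb Z^{n+1}$ with probability proportional to $e^{-\pi|\xi|^2/K^2}$, and put $Z=w\cdot\xi$. By Poisson summation,
$$\varphi(\alpha):=\mathbf E\,e^{2\pi i\alpha Z}=\sigma\sum_{\theta\in\alpha w+\mathbb Z^{n+1}}e^{-\pi K^2|\theta|^2},$$
where $\sigma>0$ does not depend on $\alpha$. For $u>0$ let
$$\Theta(u)=\mathbf E\,e^{-\pi Z^2/u^2}=\int\varphi(\beta/u)e^{-\pi\beta^2}d\beta .$$
Then $\Theta(u)$ is nondecreasing, and $\Theta(u)/u=\int\varphi(\alpha)e^{-\pi u^2\alpha^2}d\alpha$ is nonincreasing. Also $1\ge\Theta(u)\ge\Pr[\xi=0]\ge(K+1)^{-n-1}$.

Define
$$F(x)=\mathbf E\int_0^{t+Z}e^{-\pi s^2}ds=\tfrac12\,\mathbf E\int_{Z-t}^{Z+t}e^{-\pi s^2}ds,$$
where the second equality holds because $Z$ is symmetric. Thus $F(x)$ has the sign of $t$, and $|F(x)|\le1/2$. Since $|t|\ge1$, we also have $|F(x)|\ge\Pr[\,|Z|\le|t|\,]/c$. Moreover
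$$\tfrac12\Theta(|t|)\le\Theta(|t|/2)\le\Pr[\,|Z|\le|t|\,]+e^{-3\pi}\Theta(|t|).$$
Therefore
$$|F(x)|\ge\Theta(|t|)/c.\tag{4}$$

*Step 2: sine waves.* Let $\mathbf E_u$ denote expectation over pairs $(\beta,\theta)$ with $\beta\in\mathbb R$ and $\theta\in(\beta/u)w+\mathbb Z^{n+1}$, with density $\sigma e^{-\pi\beta^2-\pi K^2|\theta|^2}/\Theta(u)$. Since $\theta\cdot x-\beta t/u$ is an integer, we can put
$$F_u(x)=\mathbf E_u[\beta\sin(2\pi\,\theta\cdot x)]=\mathbf E_u[\beta\sin(2\pi\beta t/u)].$$
The function $\psi(s)=se^{-\pi s^2}$ equals $\int\beta\sin(2\pi\beta s)e^{-\pi\beta^2}d\beta$. Hence $\Theta(u)F_u(x)=\mathbf E\,\psi((t+Z)/u)$, and integration gives
$$F(x)=\int_1^\infty\Theta(u)F_u(x)\,\frac{du}u.\tag{5}$$

*Step 3: a good event.* Let $\Lambda\subseteq\mathbb R^{n+2}$ be the lattice of all vectors $(v/K,\;w\cdot v/u)$ with $v\in\mathbb Z^{n+1}$. The vector $y=(K\theta,-\beta)$ ranges over the group of all vectors that have integer inner products with $\Lambda$. Its density with respect to Haar measure is proportional to $e^{-\pi|y|^2}$.

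This group is the orthogonal sum of $\Lambda^*$ and the line normal to $\Lambda$. So $y$ is a Gaussian point of $\Lambda^*$ plus an independent continuous Gaussian on that line, and it satisfies (1). In particular $\mathbf E_u\beta^4=O(1)$.

If $x\in X$ and $|w\cdot x|\le u$, the lattice vector that belongs to $x$ has squared length at most $(n+1)/K^2+1\le r^2$. Let $\mathcal G_u$ be the event that
$$|\beta|\le D,\quad\text{and}\quad|\theta\cdot x-\beta\,(w\cdot x)/u|\le D\ \text{ for all }x\in X\text{ with }|w\cdot x|\le u.$$
By Lemma 5 and (1), it fails with probability $O(n^{-100})$.

*Step 4: replacing the sine.* Let $T$ be the Taylor polynomial of $\sin2\pi s$ of degree at most $70D$. For complex $|s|\le3D$ its error is at most $2^{-70D}e^{12\pi D}\le e^{-10D}$. Let $I$ be the polynomial of degree at most $2D$ that agrees with $T$ at $-D,\dots,D$. Lagrange's formula gives
$$|I(s)|\le e^{-10D}\,\frac{(2|s|+2D)^{2D}}{(2D)!}\le e^{2|s|-8D}.$$
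Put $Q=T-I$ and $\Delta(s)=Q(s)-\sin2\pi s$. Then $\Delta$ vanishes at $-D,\dots,D$, and $|\Delta|\le e^{-D}$ on the disc $|s|\le3D$. By Cauchy's estimate, $|\Delta'|\le e^{-D}$ on $[-2D,2D]$. For real $s$ we also have $|\Delta(s)|\le3e^{2\pi|s|}$, and therefore
$$|\Delta(s)|\le e^{-D}+3e^{-2D}e^{8|s|}.\tag{6}$$

The function $P_u(x)=\mathbf E_u[\beta\,Q(\theta\cdot x)\,1_{\mathcal G_u}]$ is a polynomial of degree at most $70D$. We claim that for $x\in X$,
$$|P_u(x)-F_u(x)|=O(n^{-50})\min\{1,|t|/u\}.\tag{7}$$
The difference equals
$$\mathbf E_u[\beta\,\Delta(\theta\cdot x)1_{\mathcal G_u}]-\mathbf E_u[\beta\sin(2\pi\beta t/u)(1-1_{\mathcal G_u})].$$
The sine has absolute value at most $(1+2\pi|\beta|)\min\{1,|t|/u\}$, so the second term obeys (7) by Cauchy–Schwarz. For the first term there are two cases.

- If $|t|\le u$, then on $\mathcal G_u$ the number $\theta\cdot x$ is within $|\beta t|/u\le D$ of an integer in $[-D,D]$. Hence $|\Delta(\theta\cdot x)|\le e^{-D}|\beta t|/u$.
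- If $|t|>u$, then (1) and Cauchy–Schwarz give $\mathbf E_u[|\beta|e^{8|\theta\cdot x|}]=O(e^{32r^2/\pi})=O(e^D)$. By (6), the term is $O(e^{-D})$.

This proves (7).

*Step 5: summing over the scales.* Put $P(x)=\int_1^\infty\Theta(u)P_u(x)\,du/u$. The monotonicity properties of $\Theta$ give
$$\int_1^\infty\Theta(u)\min\Big\{1,\frac{|t|}u\Big\}\frac{du}u\le\Theta(|t|)\ln|t|+\int_{|t|}^\infty\min\Big\{\Theta(|t|),\frac{|t|}u\Big\}\frac{du}u .$$
The right side equals $\Theta(|t|)\big(\ln|t|+1-\ln\Theta(|t|)\big)=O(n\log n)\,\Theta(|t|)$.

So the integral that defines $P$ converges at each point of $X$, and $P$ agrees there with a polynomial of degree at most $70D$. By (4), (5) and (7), we have $|P-F|\le|F|/2$ on $X$ for large $n$. Thus $P$ represents $f$, and its spread is $O((K+1)^{n+1})\le(cK)^n$. ∎

# 3 A Smaller Simulation for Analog Inputs

Lemma 2 is not available for real inputs. If their number is fixed, a different saving is possible, because the hidden layer then produces only a restricted family of bit patterns.

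**Theorem 2.** *For every $m\ge2$ there is a constant $c_m$ with the following property. Every two-layer circuit with $n$ hidden gates on $\mathbb R^m$ can be simulated, outside a union of at most $n$ hyperplanes, by a WTA circuit of size at most $(c_mn^{1-1/m})^{n/2}$.*

**Proof of Theorem 2:** The hyperplanes of the hidden gates divide $\mathbb R^m$ into open cells. Form the matrix with one row $(1,G_1,\dots,G_n)$ for each cell, and keep a maximal set of $\nu\le n+1$ independent columns.

Consider the vectors $w\in\mathbb R^\nu$ whose product with a row is at least $1$ where $C=1$ and at most $-1$ where $C=0$. They form a nonempty polyhedron that contains no line. A vertex solves $Bw=b$ for a nonsingular $\nu\times\nu$ submatrix $B$ and some $b\in\{-1,1\}^\nu$. By Cramer's rule, $|\det B|\,w$ is a valid integer weight vector. Up to sign, its entries are determinants of $B$ with one column replaced by $b$.

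Choose a point in each of these $\nu$ cells. By [Chazelle and Welzl, 1989], any $\nu$ points in $\mathbb R^m$ can be ordered so that every hyperplane separates at most $c_m'\nu^{1-1/m}$ consecutive pairs, where $c_m'$ depends only on $m$. Order the rows accordingly, and replace each row after the first by its difference with the preceding one.

Each column of $B$ then has at most $1+c_m'\nu^{1-1/m}$ nonzero entries, all equal to $\pm1$. By Hadamard's inequality, each integer weight has absolute value at most $2\sqrt\nu\,(1+c_m'\nu^{1-1/m})^{n/2}$. Reverse the hidden gates with negative weight, which complements them off their hyperplanes. Then copy each gate according to its weight and apply Lemma 1. ∎

# 4 Lower Bounds for Simulation by Winner-Take-All

The following bounds place no restriction on the weighted sums. They hold even if negative weights are allowed.

**Theorem 3.**

*(a) Let $m\ge2n$ and $\mu=\min\{n,\log(m/n)\}$. Some two-layer circuit with $n$ hidden gates on $\{0,1\}^m$ requires WTA circuits of size at least*
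$$\Big(\frac{\mu}{c\log^7(2\mu)}\Big)^{n/2}.$$

*(b) Let $m\ge n$. Some two-layer circuit with $n$ hidden gates on $\mathbb R^m$ requires WTA circuits of size at least $\big(n/(c\log^6(2n))\big)^{n/2}$, even if errors on a set of measure 0 are allowed.*

Part (b) is an easy consequence of any strong lower bound on weights, such as that of [Håstad, 1994]. Part (a) needs an output gate that remains hard for polynomials of nearly linear degree.

**Proposition 6.** *Let $1\le d\le n$ be integers and $R=n/d$. There is a threshold function on $\{0,1\}^n$ for which every representing polynomial of degree at most $d$ has spread at least $\big(R/(c\log^6(2R))\big)^{n/2}$.*

The proof uses three known ideas: random weights whose residues look uniform to polynomials of low degree [Sherstov, 2013], growth from one block to the next [Beigel, 1994], and symmetrization [Minsky and Papert, 1969]. To these we add an encoding that lets many variables of large range share their bits.

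Say that a function on a product of at most $L$ finite sets has *order* at most $d$ if it is a sum of functions that each depend on at most $d$ coordinates. Fix any product probability measure, and let $h_S$ be obtained from $h$ by averaging out the coordinates outside $S$. If $h$ has order at most $d$, its Hoeffding decomposition is
$$h=\sum_{|T|\le d}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}h_S,\tag{8}$$
a sum of at most $3^L$ terms. Indeed, the sum over all $T$ equals $h$ by Möbius inversion, and the inner sum vanishes on any function that ignores a coordinate of $T$.

**Proof of Proposition 6:** Every spread is at least 1, so we may assume that $R$ is large. Put
$$g=\lceil\log R\rceil,\qquad q=\lfloor\sqrt R/(4g^3)\rfloor,\qquad J=gq,$$
and choose a prime $p$ with $g^2q\le p\le2g^2q$. A *site* consists of $g+1$ groups of $p^2+Jp$ bits. Its number $b$ of bits satisfies $b\le(1+1/g)^2gp^2\le R/g$. We use $L=\lfloor n/b\rfloor$ sites and set the remaining bits to 0. Then
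$$L\ge gd,\qquad (1+1/g)^{-3}n\le gLp^2\le n.\tag{9}$$

*Step 1: sharing bits.* There is a linear map $U:\mathbb R^{p^2+Jp}\to\mathbb R^{p^2}$ such that every multiple $\tau e_j$ of a unit vector, with $\tau\in\{0,\dots,J\}$, is the image of a 0/1 vector.

To see this, index the coordinates $j$ by the $p^2$ non-vertical lines of $\mathbb F_p^2$. As columns of $U$ take all $-e_j$, and for each point of $\{1,\dots,J\}\times\mathbb F_p$ the indicator vector of the lines through it. Add the columns of $\tau$ such points on line $j$. The result is $\tau$ in coordinate $j$. It is 0 or 1 in every other coordinate, because two lines share at most one point. Cancel the unwanted ones with the columns $-e_{j'}$. For $\tau=0$ we use the zero vector.

*Step 2: random weights.* Let $\Omega=\{0,\dots,q-1\}^g$ and $\omega=q^g$. Put
$$\delta=3^{-L-1},\qquad\eta=100\cdot18^L\,\omega^{11d-L}.$$
For large $R$ we have $\eta<1/2$ and $\delta\omega^{L-5d}\ge2$.

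Choose $a_1,\dots,a_L\in[0,1)^g$ independently and uniformly. For $u\in\Omega^L$ let $s(u)=\sum_i\{a_i\cdot u_i\}$, where the braces denote fractional parts. Let $X_+$ and $X_-$ be the sets on which $s(u)$ lies in $\mathbb Z+(0,\eta)$ and in $\mathbb Z-(0,\eta)$, respectively. A *cylinder* is a subset of $\Omega^L$ obtained by fixing some of the $u_i$. We claim that the $a_i$ can be chosen so that
$$\big|\,|Y\cap X_\pm|-\eta|Y|\,\big|\le\delta\eta|Y|\quad\text{for every cylinder }Y\text{ that fixes at most }5d\text{ sites.}\tag{10}$$

For $u\ne0$, the value $s(u)$ is uniform modulo 1. The values modulo 1 at two linearly independent vectors are independent, and at most $q$ vectors of $\Omega^L$ are parallel to a given $u\neq0$. So $|Y\cap X_\pm|$ has variance at most $q\eta|Y|$, and its mean is within $\eta\le\delta\eta|Y|/2$ of $\eta|Y|$.

By Chebyshev's inequality, each condition in (10) fails with probability at most $4q/(\delta^2\eta\,\omega^{L-5d})$. There are at most $2^{L+1}\omega^{5d}$ conditions. The total failure probability is at most $0.72\,q/\omega^d<1$. We fix $a_i$ that satisfy (10).

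*Step 3: a consequence of (10).* Let $Y_0$ be a cylinder that fixes at most $d$ sites, and let $h$ have order at most $2d$ on $Y_0$. Then for $\zeta\ge0$,
$$h\ge-\zeta\text{ on }Y_0\cap X_+\ \text{ and }\ h\le\zeta\text{ on }Y_0\cap X_-\quad\Longrightarrow\quad|h|\le2\cdot3^L\zeta\text{ on }Y_0.\tag{11}$$

Let $M$ be the largest absolute value of a uniform average $\mathbf E_Yh$, over cylinders $Y\subseteq Y_0$ that fix at most $2d$ further sites. By (8) with the uniform measure, $h$ is a sum of at most $3^L$ functions that are bounded by $M$ and depend on at most $2d$ sites each. Applying (10) to each of them, we get for every such $Y$
$$\big|\mathbf E_Yh-\eta^{-1}\mathbf E_Y[h1_{X_\pm}]\big|\le3^L\delta M=M/3 .$$
The hypotheses now give $M\le(1+\delta)\zeta+M/3$. So $M\le2\zeta$, and (11) follows.

*Step 4: the threshold function.* In a *state*, each site $i$ is either blank or carries a colour $j\in\{1,\dots,p^2\}$, a letter $u_i\in\Omega$ and a bit $y_i$. A blank site is encoded by zeros. A coloured site is encoded as in Step 1, by 0/1 vectors $x^{i,1},\dots,x^{i,g+1}$ with
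$$Ux^{i,l}=u_{i,l}\,e_j\quad(l\le g),\qquad Ux^{i,g+1}=(\lfloor a_i\cdot u_i\rfloor+y_i)\,e_j .$$
All these multiples lie in $\{0,\dots,J\}$. A site with $u_i=0$ and $y_i=0$ has the same code as a blank site.

On codes of states, the linear map $v(x)=\sum_i\big(\sum_{l\le g}a_{i,l}Ux^{i,l}-Ux^{i,g+1}\big)$ has coordinates
$$v_j=\sum_{i\text{ of colour }j}\big(\{a_i\cdot u_i\}-y_i\big).$$
Let $f(x)=[1+\sum_jB^jv_j(x)\ge0]$. Choose $B$ so large that on every state with $v\neq0$, the last nonzero $v_j$ determines the sign.

*Step 5: growth from one colour to the next.* Let $P$ represent $f$ and have degree at most $d$. As a function of the state, it has order at most $d$. Let $M_j$ be the maximum of $|P|$ over states whose colours are all at most $j$.

Fix $j\ge1$. Apply (8) to the states with colours below $j$, using the point mass at the all-blank state. This gives such a state $x^*$ whose set $I$ of nonblank sites has size at most $d$, and for which $|P(x^*)|\ge3^{-L}M_{j-1}$.

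Keep the sites in $I$ as they are in $x^*$, and give colour $j$ to the other $L'=L-|I|\ge d$ sites. Record their letters as a vector $u$ in the cylinder $Y_0=\{u:u_i=0\text{ for }i\in I\}$, and their bits as $y\in\{0,1\}^{L'}$. The resulting function $P(u,y)$ is bounded by $M_j$ and satisfies $P(0,0)=P(x^*)$. It has the sign of $s(u)-\sum_iy_i$ whenever this number is nonzero.

By symmetrization, the average of $P(u,y)$ over all $y$ with $\sum_iy_i=\tau$ is a polynomial
$$\bar P(u,\tau)=\sum_{l\le d}b_l(u)\binom\tau l .$$
Here $b_l(u)$ is the $l$th finite difference at $\tau=0$. So $b_l$ has order at most $d$, and $|b_l|\le2^lM_j$. For real $\tau\in[0,L]$ it follows that
$$|\partial\bar P/\partial\tau|\le M_j\sum_{l\ge1}\frac{2^lL^{l-1}}{(l-1)!}=2e^{2L}M_j .$$

The function $h(u)=\bar P(u,s(u))$ has order at most $2d$, and $h(0)=P(x^*)$. If $u\in Y_0\cap X_+$, then $s(u)$ exceeds an integer $\tau\in[0,L']$ by less than $\eta$, and $\bar P(u,\tau)>0$. Thus $h(u)\ge-\zeta$ for $\zeta=2e^{2L}\eta M_j$. In the same way, $h\le\zeta$ on $Y_0\cap X_-$. Now (11) gives $3^{-L}M_{j-1}\le2\cdot3^L\zeta$, so
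$$M_j\ge2^{-O(L)}\,\omega^{L-11d}\,M_{j-1}.$$

Multiply over the $p^2$ colours, and use (9) and $q\le2^g$. The spread of $P$ is at least
$$M_{p^2}/M_0\ge2^{-O(n)}q^{(1-11/g)gLp^2}\ge2^{-O(n)}q^{(1-14/g)n}\ge2^{-O(n)}q^n .$$
Since $q\ge\sqrt R/(8g^3)$, the proposition follows. ∎

To pass from polynomials to circuits we compose $f$ with a gadget, in the spirit of [Krause and Pudlák, 1997]. The hidden gates are comparisons. Their deciding position is chosen at random, as in the lower bound for comparison in [Viola, 2015].

**Proof of Theorem 3:** (a) We may assume that $\mu$ is large. By ignoring surplus variables we may also assume $m\le n2^n$. Then $\mu=\log(m/n)$ and $m^c=2^{O(n)}$. Put
$$r=\lfloor m/(2n)\rfloor\ge2^{\mu/2},\qquad d=\lceil2n(\log\mu)/\mu\rceil .$$
Then $r^{d/2}\ge\mu^{n/2}$ and $\mu/(4\log\mu)\le n/d\le\mu$. Take the output gate $f$ from Proposition 6.

Each hidden gate gets its own $r$ pairs of input bits $(z_l,z_l')$ and computes $[\sum_l2^l(z_l-z'_l)\ge0]$. Unused inputs are set to 0.

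For $x\in\{-1,1\}$ define a random input to one hidden gate as follows. Choose a position $j\le r$ uniformly. Pair $j$ is $(1,0)$ if $x=1$ and $(0,1)$ if $x=-1$. Each lower pair is $(1,0)$ or $(0,1)$, independently and uniformly. All higher pairs are $(0,0)$. The gate then outputs $(1+x)/2$.

Consider a character $\chi=\prod_l\alpha_l^{z_l}\beta_l^{z'_l}$ with complex $|\alpha_l|=|\beta_l|=1$. Put $p_l=(\alpha_l+\beta_l)/2$ and $q_l=(\alpha_l-\beta_l)/2$, so that $|p_l|^2+|q_l|^2=1$. Then
$$\mathbf E\chi=\frac1r\sum_j(p_j+xq_j)\prod_{l<j}p_l=a+a'x,\qquad|a|\le1,\quad|a'|\le r^{-1/2}.$$
The last bound follows from Cauchy–Schwarz and the telescoping sum $\sum_j|q_j|^2\prod_{l<j}|p_l|^2\le1$.

For $x\in\{-1,1\}^n$, draw the inputs of the $n$ hidden gates independently in this way. An equation $[\ell=0]=\int_0^1e^{2\pi i\tau\ell}d\tau$ is an average of characters multiplied by constants of modulus 1. So in its expectation, the coefficient of $\prod_{i\in S}x_i$ has absolute value at most $r^{-|S|/2}$. By Lemma 2, the corresponding bound for any threshold function is $m^cr^{-|S|/2}$.

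Suppose that a WTA circuit of size $N$ computes $C$. With $H_j$ from Lemma 1, put
$$F(x)=\mathbf E\Big[\sum_{j<N}H_j\Big]-(N-k)+\tfrac12 .$$
As a function of the bits $(1+x_i)/2$, it represents $f$, and $1/2\le|F|\le N$. Deleting its terms of degree above $d$ changes its values by at most
$$2^nNm^cr^{-d/2}\le2^{O(n)}N\mu^{-n/2}.$$
If the right side exceeds $1/4$, the claimed bound on $N$ holds. Otherwise the remaining polynomial represents $f$ with degree at most $d$ and spread at most $5N$, and the bound follows from Proposition 6.

(b) Take $f$ from Proposition 6 with $d=1$, and let $G_i=[z_i\ge0]$. Suppose that $[\sum_{j<N}H_j\ge N-k]$ equals $C$ outside a null set. By Fubini's theorem we can fix $z_{n+1},\dots,z_m$ so that the exceptional set is still null.

For every $B>1$, the open set $\{t:t_1>B,\ t_{i+1}>Bt_i\text{ for }i<n\}$ contains a point for which none of the vectors $(\pm t_1,\dots,\pm t_n)$ is exceptional. If $B$ is large, then on these vectors each $H_j$ is either constant or determined by the sign of its last variable with nonzero weight. So $\sum_{j<N}H_j-(N-k)+1/2$ represents $f$ with degree at most 1 and spread at most $2N$. Proposition 6 gives the bound. ∎

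# 5 Conclusions

Let $N(n,m)$ be the least size with which WTA circuits can simulate every two-layer threshold circuit that has $n$ hidden gates and $m$ boolean inputs. Fix $\varepsilon>0$ and let $m\ge n^{1+\varepsilon}$. Then $\lambda$ in Theorem 1 and $\mu$ in Theorem 3 differ by at most a constant factor. Hence, as $n\to\infty$,
$$N(n,m)=\min\{n,\log m\}^{(1/2+o(1))n}.$$

Copying hidden gates, as in [Maass, 2000a], is thus optimal in the leading term of the exponent for $m\ge2^n$ boolean inputs, and also for $m\ge n$ analog inputs. For polynomially many boolean inputs, the worst-case size of that construction can be replaced by its $o(1)$th power.

Three gaps remain. The bases of our digital upper and lower bounds differ by a power of $\log\lambda$. The two bounds need not match when $m$ is nearly linear in $n$ or smaller. Finally, we have not shown that Theorem 2 is optimal for any fixed number of analog inputs.

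# References

[Alon and Vu, 1997] Alon, N., Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combinatorial Theory A*, vol. 79, 133–160.

[Banaszczyk, 1993] Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, vol. 296, 625–635.

[Beigel, 1994] Beigel, R. (1994). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, vol. 4, 339–349.

[Chazelle and Welzl, 1989] Chazelle, B., Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, vol. 4, 467–489.

[Goldmann et al., 1992] Goldmann, M., Håstad, J., Razborov, A. (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity*, vol. 2, 277–300.

[Hansen and Podolskii, 2010] Hansen, K. A., Podolskii, V. V. (2010). Exact threshold circuits. *Proc. 25th IEEE Conference on Computational Complexity*, 270–279.

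[Håstad, 1994] Håstad, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Mathematics*, vol. 7, 484–492.

[Johnston, 2026] Johnston, T. (2026). Exact hyperplane covers using $O(2^n/n^2)$ hyperplanes. arXiv:2612.40891.

[Krause and Pudlák, 1997] Krause, M., Pudlák, P. (1997). On the computational power of depth-2 circuits with threshold and modulo gates. *Theoretical Computer Science*, vol. 174, 137–156.

[Letwin et al., 2026] Letwin, B., Reis, V., Rothvoss, T. (2026). Strongly log-concave measures and lattices. arXiv:2610.29238.

[Maass, 2000a] Maass, W. (2000). Neural computation with winner-take-all as the only nonlinear operation. *Advances in Neural Information Processing Systems*, vol. 12.

[Maass, 2000b] Maass, W. (2000). On the computational power of winner-take-all. *Neural Computation*, vol. 12, 2519–2535.

[Minsky and Papert, 1969] Minsky, M., Papert, S. (1969). *Perceptrons*. MIT Press.

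[Muroga et al., 1961] Muroga, S., Toda, I., Takasu, S. (1961). Theory of majority decision elements. *J. Franklin Institute*, vol. 271, 376–418.

[Pisier, 1989] Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

[Regev and Stephens-Davidowitz, 2024] Regev, O., Stephens-Davidowitz, N. (2024). A reverse Minkowski theorem. *Annals of Mathematics*, vol. 199, 1–49. arXiv:1611.05979.

[Sherstov, 2013] Sherstov, A. A. (2013). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, vol. 33, 73–96.

[Sherstov, 2021] Sherstov, A. A. (2021). The hardest halfspace. *Computational Complexity*, vol. 30. arXiv:1902.01765.

[Viola, 2015] Viola, E. (2015). The communication complexity of addition. *Combinatorica*, vol. 35, 703–747.
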